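# Bounded Memory and Conformity in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of $n$ agents watches a common sequence of signals about a binary state of the world. The signals take finitely many values, none conclusive, and the sequence ends with probability $\eta$ in each period. Agent $i$ has $N_i\ge2$ memory states, as in Wilson (2004). Of the other agents, he sees only the current binary opinions of his neighbors in an undirected network. We show that if the network is connected and the agents' randomized rules are chosen jointly, then in the limit $\eta\to0$ every agent can be exactly as accurate as one optimal decision-maker with $N_1N_2\cdots N_n$ memory states. No rule does better. The limiting error is therefore doubly exponentially small in $n$, and does not depend on the shape of the network. The rule we construct is a hierarchy of advisers who almost always agree with their superiors. It is an $\varepsilon$-equilibrium when each agent cares only about his own accuracy. Unless the prior is too extreme for learning to help, every asymptotically optimal rule displays groupthink: the group is almost always unanimous, and almost never responds to a given signal.

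## 1 Introduction

People in groups adopt the opinions of those around them, even against the evidence (Asch (1955)). Advisers tell their superiors what the superiors already believe, and a settled group can be very hard to move (Janis (1972)). Economic explanations usually rely on incentives, as in Prendergast (1993), or on private information, as in Harel, Mossel, Strack, and Tamuz (2021). Neither applies to people who share one goal and have seen the same evidence.

Wilson (2004), building on Hellman and Cover (1970), showed that several individual biases are optimal for a decision-maker with finitely many memory states. She also found that two such decision-makers, watching the same signals, reach opposite conclusions with positive probability. This suggests that each has something to learn from the other. Her agents, however, never observe one another.

This paper determines what they can gain if they do. We keep Wilson's environment and place $n$ agents on an undirected network. Agent $i$ has $N_i$ memory states, and his state determines his opinion, $H$ or $L$. He revises his state using the current public signal and his neighbors' current opinions. He can send no other message, and cannot see his neighbors' memory states or anything about more distant agents.

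Taken together, the agents form a memory with $M=N_1\cdots N_n$ states, so they cannot beat the best such memory. One would expect them to fall far short of it. The best $M$-state memory is a ladder in which every move depends on the exact current rung, whereas an agent sees only a small part of the group's state.

Section 2 sets out the model. Section 3 contains the main result, Theorem 1: as the horizon grows, jointly chosen rules attain the $M$-state bound on every connected network, for all agents at once. Suppose, for instance, that the prior is uniform and each binary signal is correct with probability $0.55$. An isolated agent with one bit of memory errs with probability at least $0.45$. Seven such agents on a line can each err with probability below $10^{-11}$ in the long run. The theorem also gives an explicit sufficient horizon.

The mechanism is conformity. Each agent but one listens to a neighbor, his adviser, who is strongly biased toward agreeing with him. The adviser's rare dissent is more useful than the opinion of an impartial adviser. The same bias lets one neighbor speak for a large block of agents whom the listener cannot see.

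Section 4 shows that some group biases are necessary. Provided that learning has value, every asymptotically optimal rule produces a nearly immovable consensus, which is nevertheless reversed many times before the process ends (Theorem 2). A division of roles is also needed: identical agents who merely count opinions have an error that is at best singly exponential in $n$ (Theorem 3).

Section 5 treats private signals that arrive one at a time. Theorem 4 finds the exact long-run optimum when the agents can be ranked by signal quality in a way compatible with the network. For public signals and strongly connected directed networks, Theorem 5 shows that at most one memory state per agent is lost.

The closest earlier result comes from biophysics. Owen and Horowitz (2023) construct a scheme, *nested hysteresis*, in which $n$ binary sites attain the largest sensitivity possible for a Markov chain with $2^n$ states. Translated to our setting, it gives the limit in Theorem 1 for two-state agents who all observe one another. We take from them the idea of adding components on successively slower time scales, each multiplying the sensitivity of the earlier ones. Their sites condition on all faster sites, and the two extreme configurations are recognized and slowed down. Neither operation is available on a sparse network. Fancher and Horowitz (2026) study further optimal schemes with three sites. The idea that dissent from a biased adviser is especially informative goes back to Calvert (1985).

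In the work of Kanoria and Montanari (2011) and Drakopoulos, Ozdaglar, and Tsitsiklis (2013), agents pass on finite messages but act only once. Chatterjee and Hu (2023) and Leung (2026) extend the single-agent theory in other directions.

Section 6 concludes. The proofs are collected in the appendix.

## 2 The Model

The state of the world is $S\in\{H,L\}$, and the prior probability of $H$ is $\pi\in(0,1)$. Each period begins with termination with probability $\eta\in(0,1)$. Otherwise a public signal $k\in\{1,\dots,K\}$ is drawn with probability $\mu_k^S>0$, independently across periods given $S$. We assume that $\mu^H\ne\mu^L$ and that $\mu_k^H/\mu_k^L$ is non-decreasing in $k$. Write

$$\gamma^+=\log\frac{\mu_K^H}{\mu_K^L}>0,\qquad \gamma^-=\log\frac{\mu_1^L}{\mu_1^H}>0,\qquad \gamma=\gamma^++\gamma^-.$$

There are $n\ge2$ agents on an undirected network. Agent $i$ has memory states $\{1,\dots,N_i\}$, with $N_i\ge2$. Put $N=\max_iN_i$ and $M=\prod_iN_i$. A *rule* specifies three things for each agent:

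1. A distribution for his initial state.
2. An opinion, $H$ or $L$, for each of his states.
3. A distribution for his next state, as a function of his current state, the signal, and his neighbors' current opinions.

Agents move simultaneously and randomize independently. Since an opinion is a function of the memory state, it provides no additional storage. An agent's payoff is the probability that his opinion at termination equals $S$. A rule is *optimal* if it maximizes the average of these payoffs. Optimal rules exist for every $\eta>0$, by compactness and continuity.

### 2.1 Preliminaries

A *profile* $m=(m_1,\dots,m_n)$ lists the agents' memory states. Let $g$ be its initial distribution and $P^S$ its transition matrix in a period without termination. The profile at termination has distribution

$$f^S=\eta\sum_{t\ge0}(1-\eta)^t\,g\,(P^S)^t.$$

As in Wilson's Lemma 1, $f^S$ is stationary for the *reset chain*

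$$\omega^S(m,m')=\eta\,g(m')+(1-\eta)P^S(m,m'),$$

in which termination is replaced by a fresh start.

For $G\ge0$, define

$$V(G)=\begin{cases}\dfrac{1-2\sqrt{\pi(1-\pi)}\,e^{-G/2}}{1-e^{-G}}&\text{if }G>\left|\log\frac{\pi}{1-\pi}\right|,\\[2ex] \max\{\pi,1-\pi\}&\text{otherwise.}\end{cases}$$

By Hellman and Cover (1970) and Wilson's Theorem 2, a single decision-maker with $M$ states earns at most $V((M-1)\gamma)$, and can approach this payoff as $\eta\to0$. With a uniform prior, $1-V(G)=1/(1+e^{G/2})$.

## 3 Optimal Rules

**Theorem 1:** *Suppose that the network is connected.*

*i. For every $\eta$, no rule gives any agent more than $V((M-1)\gamma)$. This remains true if the agents observe one another's memory states.*

*ii. There is a constant $C$, depending only on $\pi$ and $\mu$, with the following property. For every $\varepsilon\in(0,1)$, some rule gives every agent at least $V((M-1)\gamma)-\varepsilon$ whenever*

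$$\log\frac1\eta\ \ge\ C\,n^3N\left(M+\log\frac1\varepsilon\right).$$

*In particular, under optimal rules every agent's payoff converges to $V((M-1)\gamma)$ as $\eta\to0$.*

In the long run, then, a line or a star is as good as the complete network, and binary opinions are as good as full disclosure of memory. Each additional one-bit agent roughly squares the error probability of everyone in the group. If the network is disconnected, the same conclusion holds component by component.

The horizon is long, but most of its length is unavoidable. Even a Bayesian errs with probability at least $\eta\min\{\pi,1-\pi\}$, since the process may end before the first signal. An error of order $e^{-M\gamma/2}$ therefore requires $\log(1/\eta)$ of order $M$. For bounded $N$, taking $\varepsilon=e^{-M\gamma}$ shows that order $M(\log M)^3$ suffices.

Because every agent is close to a bound that applies to all rules, deviations are worth very little.

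**Corollary:** *Under the rule and horizon in Theorem 1 (ii), no agent or coalition can raise anyone's payoff by more than $\varepsilon$ by changing their rules.*

### 3.1 A Rule That Attains the Bound for Small η

Consider two one-bit agents, and let $R=\mu_K^S/\mu_1^S$. Agent 1 may switch to $H$ after signal $K$ and to $L$ after signal 1, so that his long-run odds of holding $H$ are $R$. Agent 2 revises much more slowly. He may switch to $H$ when the signal is $K$ and agent 1 says $H$, and to $L$ when the signal is 1 and agent 1 says $L$. His odds are about $R^2$. A four-state ladder achieves $R^3$.

Now make agent 1 a conformist. Multiply his odds by a large factor $e^{\Lambda}$ when agent 2 says $H$, and by $e^{-\Lambda}$ when agent 2 says $L$. He then dissents from $L$ with probability about $e^{-\Lambda}R$, and from $H$ with probability about $e^{-\Lambda}/R$. Agent 2's odds become approximately

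$$\frac{\mu_K^S\cdot e^{-\Lambda}R}{\mu_1^S\cdot e^{-\Lambda}/R}=R^3.$$

Each of the two kinds of dissent now contributes a full factor $R$. Agent 1 almost always agrees with agent 2, so he shares the gain.

In a general connected network, number the agents so that each $i\ge2$ has a neighbor $p(i)<i$, his adviser. Higher-numbered agents revise more slowly. Agent $i$ climbs his own ladder when both the signal and his adviser favor $H$, and descends when both favor $L$. The aim is to make the whole block $\{1,\dots,i-1\}$ act as one conformist adviser to $i$.

There are two difficulties. First, $p(i)$ may be the only member of the block who sees $i$, so his bias must carry the entire block. It can, because the agents between $p(i)$ and $i$ amplify a bias just as they amplify evidence. Second, $i$ may see only $p(i)$, so the adviser's individual lapses must be much rarer than the already rare dissents of the block. The appendix chooses the biases so that both requirements hold for all $i$ at once, even when one agent advises several superiors who disagree.

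## 4 Consensus and Groupthink

The rule above is one way to approach the bound. The next result applies to all of them.

**Theorem 2:** *Suppose that the network is connected and that $(M-1)\gamma>\left|\log\frac{\pi}{1-\pi}\right|$. Take any sequence of rules, with $\eta\to0$, whose average payoff converges to $V((M-1)\gamma)$. The profiles can be ranked $m^1,\dots,m^M$, in a way that may depend on $\eta$, so that the following hold.*

*i. Eventually all agents hold $L$ in $m^1$ and all hold $H$ in $m^M$. Moreover $f^S(m^1)+f^S(m^M)\to1$ for both $S$.*

*ii. Eventually every profile has positive probability. The posterior odds of $H$, given termination in $m^j$, converge to*

$$\sqrt{\frac{\pi}{1-\pi}}\;e^{\left(j-\frac{M+1}{2}\right)\gamma}.$$

*iii. For both $S$, the per-period probabilities of leaving $m^1$ and $m^M$ tend to zero. The number of round trips between these profiles before termination tends to infinity in probability.*

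Part (i) contrasts with Wilson's Theorem 5 (ii). Her two isolated agents disagree with positive limiting probability. Once they are linked, optimality removes this disagreement.

Part (ii) says that the remaining moments of disagreement are essential. Every profile carries a different belief, so it matters who dissents, and not only how many do.

Part (iii) is a collective confirmatory bias. It arises even among two-state agents, who need no such inertia when alone. The bias does not produce a permanent herd, since the consensus changes sides many times.

The rule of Section 3.1 gives each agent a different role. Without roles, most of the gain disappears. On the complete network with $N_i=N$ for all $i$, call a rule *anonymous* if all agents use the same opinion map and transition rule, and respond to the others only through the number who hold $H$.

**Theorem 3:** *For every $\eta$, the average payoff of an anonymous rule is at most*

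$$V\!\left(\left[\binom{n+N-1}{N-1}-1\right]\gamma\right).$$

Anonymous one-bit agents thus have at most $n+1$ effective states, rather than $2^n$. In the example of the introduction, seven of them err with average probability above $0.19$, although each sees all the others.

## 5 Private Signals and One-Way Observation

Suppose now that signals are private. In each period one agent is drawn uniformly at random. He alone receives a signal, and he alone may change his state, after seeing his neighbors' opinions. Agent $i$'s signals have full-support distributions $\mu^H_{i},\mu^L_{i}$. Define $\gamma_i^+,\gamma_i^-\ge0$ and $\gamma_i=\gamma_i^++\gamma_i^-$ as before, now allowing uninformative signals.

**Theorem 4:** *In the private-signal model, suppose that the agents can be numbered so that $\gamma_i^+$ and $\gamma_i^-$ are both non-increasing in $i$, and each $i\ge2$ has a lower-numbered neighbor. Let*

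$$G=\sum_{i=1}^n(N_i-1)\,\gamma_i\prod_{j>i}N_j.$$

*No rule gives any agent more than $V(G)$. For every $\varepsilon>0$, some rule gives every agent at least $V(G)-\varepsilon$ for all sufficiently small $\eta$.*

Two cases satisfy the hypothesis on every connected network. If all agents have the same signal distributions, then $G=(M-1)\gamma$, so privacy costs nothing. If only agent 1 is informed, then $G=(N_1-1)\gamma_1N_2\cdots N_n$. Each uninformed agent therefore multiplies the exponent by his number of states. In our rule, the best-informed agent is the fastest and sits at the bottom of the hierarchy.

Finally, return to public signals and let observation be directed.

**Theorem 5:** *Suppose that signals are public and that the directed observation network is strongly connected. For every $\varepsilon>0$, some rule gives every agent at least $V\!\left(\gamma\prod_i(N_i-1)\right)-\varepsilon$ for all sufficiently small $\eta$.*

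The limiting error is again doubly exponential in $n$ if every agent has at least three states. Some connectivity assumption is needed, because a set of agents who observe no outsider is bound by its own combined memory.

## 6 Conclusion

For a binary state and a long horizon, a connected group of bounded agents can learn as well as a single decision-maker who owns all of their memory. It is enough that neighbors see each other's opinions. Whenever learning has value, reaching this bound requires consensus and inertia, even though the agents share all of their evidence and have the same goal.

Three questions are left open. We obtain an $\varepsilon$-equilibrium for self-interested agents, and do not show that exact equilibria reach the bound. We show that a hierarchy of time scales is sufficient, and do not show that it is necessary. For directed networks, we do not determine the exact value between the bounds of Theorems 1 (i) and 5.

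## A Appendix

Throughout, $\Psi(x)=1/(1+e^{-x})$.

### A.1 Proofs of Theorem 1 (i) and Theorem 3

The two lemmas here reproduce the argument of Hellman and Cover (1970) and Wilson's Lemma 4, in a form that we need again for Theorem 2.

**Lemma 1:** *Let $f^H,f^L$ be distributions with a common finite support, on which $\log(f^H/f^L)$ varies by at most $G$. Let $\alpha^S$ be the probability under $f^S$ that a given, possibly randomized, decision is $H$. Then $\alpha=(\alpha^H,\alpha^L)$ lies in the compact set*

$$\mathcal C_G=\{\alpha\in[0,1]^2:\ \alpha^H(1-\alpha^L)\le e^G\alpha^L(1-\alpha^H)\}.$$

*The maximum of $\pi\alpha^H+(1-\pi)(1-\alpha^L)$ over $\mathcal C_G$ is $V(G)$. If $G>\left|\log\frac\pi{1-\pi}\right|$, the unique maximizer is $\alpha_*=(\Psi(\xi+G/2),\Psi(\xi-G/2))$, where*

$$e^\xi=\frac{1-cr}{c-r},\qquad c=\sqrt{\frac{1-\pi}{\pi}},\qquad r=e^{-G/2}.$$

*It satisfies $\alpha_*^H/\alpha_*^L=c/r$.*

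**Proof:** If the log-likelihood ratio lies in $[\zeta,\zeta+G]$, then $\alpha^H\le e^{\zeta+G}\alpha^L$ and $1-\alpha^L\le e^{-\zeta}(1-\alpha^H)$. Multiplying gives the first claim.

Points of $\mathcal C_G$ with $\alpha^L\in\{0,1\}$ yield at most $\max\{\pi,1-\pi\}$, and a constant decision attains this. Otherwise write $\alpha^L=rv/(1+rv)$ with $v>0$. The largest feasible $\alpha^H$ is $v/(v+r)$, and the payoff is

$$\frac{\pi v}{v+r}+\frac{1-\pi}{1+rv}.$$

Its limits at $0$ and $\infty$ are $1-\pi$ and $\pi$. Its derivative has the sign of $(1+rv)/(v+r)-c$, and this fraction falls from $1/r$ to $r$. If $r<c<1/r$, the unique maximum is therefore at $v=e^\xi$, and substitution gives the stated values. Otherwise the payoff is monotone in $v$. ∎

**Lemma 2:** *Consider any finite memory driven by the public signal. List its states of positive terminal probability as $m^1,\dots,m^{M'}$, in non-decreasing order of $\zeta_j=\log\big(f^H(m^j)/f^L(m^j)\big)$. For $j<M'$, let $F_j^S$ be the stationary flow of the reset chain from $\{m^1,\dots,m^j\}$ to the remaining states. Then*

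$$\zeta_{j+1}-\gamma^-\ \le\ \log\frac{F_j^H}{F_j^L}\ \le\ \zeta_j+\gamma^+.\tag{A1}$$

*In particular, $\zeta_{M'}-\zeta_1\le(M'-1)\gamma$.*

**Proof:** Since signals have full support, $f^H$ and $f^L$ have the same support. The reset chain is irreducible on it, so $F^S_j>0$. Every possible transition has $\omega^H/\omega^L\in[e^{-\gamma^-},e^{\gamma^+}]$. Comparing the upward flows term by term gives the right inequality. By stationarity, the downward flow across the same cut also equals $F_j^S$, which gives the left inequality. ∎

The profile is a memory with $M$ states, whatever the agents observe about one another. Lemmas 1 and 2 therefore prove Theorem 1 (i).

Under an anonymous rule, consider the vector that counts the agents in each memory state. Given the signal, the law of its next value depends only on its current value. It is thus a memory with $\binom{n+N-1}{N-1}$ states. The average payoff is the payoff from deciding $H$ with probability equal to the fraction of agents who hold $H$. The same lemmas prove Theorem 3. ∎

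### A.2 Proofs of Theorem 1 (ii) and the Corollary

We treat public and private signals together. After defining the rule, we compute the distribution that would arise if each agent were infinitely slower than his predecessors (Lemma 4). We then show that the true distribution is close to it (Lemma 5). The latter step is a quantitative form of the aggregation idea of Simon and Ando (1961).

**Parameters.** Number the agents so that each $i\ge2$ has a neighbor $p(i)<i$. Put $M_0=1$ and $M_i=N_1\cdots N_i$.

Let $h_i^S$ and $\ell_i^S$ be the probabilities that agent $i$ receives his highest and lowest signal, ordered by likelihood ratio, in a period without termination. With private signals these include the factor $1/n$. Let $q>0$ be the smallest of all these probabilities. Define

$$\lambda_i^S=\log\frac{h_i^S}{\ell_i^S},\qquad z_0^S=0,\qquad z_i^S=N_iz_{i-1}^S+(N_i-1)\lambda_i^S.\tag{A2}$$

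By induction, $|z_i^S|\le(M_i-1)\log(1/q)$. Put $Z=M\log(1/q)$.

Fix $\varepsilon\in(0,1)$ and a real number $\beta$, to be chosen at the end. Set

$$\delta=\frac{\varepsilon}{8M},\qquad \Lambda=2Z+2+|\beta|+\log\frac{2n}{\delta},\qquad \kappa=e^{Z+1-\Lambda},$$

$$A=n\Lambda,\qquad w=e^{-5NA},\qquad \tau=e^{-9nNA}.$$

These choices give

$$2n\kappa e^{Z+1}\le\delta,\qquad q\ge e^{-A},\qquad 8N\le1/\delta\le e^{\Lambda}\le e^A.\tag{A3}$$

**Opinions and weights.** Write $+1$ for $H$ and $-1$ for $L$. Agent $i$'s opinion in state $a$ is $s_i(a)=+1$ if $a>N_i/2$, and $-1$ otherwise. We abbreviate $s_i(m_i)$ to $s_i$, and put $\chi_i=\sum_as_i(a)\in\{0,1\}$.

Set $b_1=0$ and $B_n=0$. Define $b_n,\dots,b_2$ successively by

$$B_j:=\sum_{l>j,\ p(l)\le j}b_l=\frac{(n-j)\Lambda}{M_j},\qquad j=n-1,\dots,1.$$

The equation for $j$ determines $b_{j+1}$, because $p(j+1)\le j$. The other terms in that sum all appear in $B_{j+1}<B_j$, so inductively $b_{j+1}>0$. Define

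$$x_j=M_j\sum_{l>j,\ p(l)\le j}b_ls_l\quad(1\le j<n),\qquad x_n=\beta,$$

$$t_i=M_i\sum_{l:\ p(l)=i}b_ls_l-M_{i-1}b_i\chi_i+\beta\,\mathbf 1_{\{i=n\}}.$$

Here $t_i$ is the bias that agent $i$ applies. It depends only on the opinions of the neighbors he advises. The quantity $x_j$ will turn out to be the resulting bias of the block $\{1,\dots,j\}$.

Write $y=(m_{i+1},\dots,m_n)$ for the states of the agents above $i$. The definitions give $t_1=x_1$ and

$$t_i(y)+\sum_{a=1}^{N_i}x_{i-1}(a,y)=x_i(y)\qquad(i\ge2).\tag{A4}$$

**Lemma 3:**

*a. $|x_j|\le A-\Lambda$ for $j<n$, and $|t_i|\le2A$ for all $i$.*

*b. $s_{j+1}x_j\ge\Lambda$ for $j<n$.*

*c. If $j<j'<n$ and $s_{j+1}=\dots=s_{j'+1}=\theta$, then $\theta x_j\ge\theta x_{j'}+\Lambda$.*

**Proof:** Part (a) follows from $M_jB_j\le(n-1)\Lambda$ and $|\beta|\le\Lambda$. For the other parts, note that for $\theta=\pm1$,

$$\theta x_j=(n-j)\Lambda-2M_j\sum_{l>j,\ p(l)\le j,\ s_l=-\theta}b_l.$$

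If $\theta=s_{j+1}$, the sum omits $l=j+1$ and so is at most $B_{j+1}$. Since $2M_j\le M_{j+1}$, the subtracted term is at most $(n-j-1)\Lambda$. This proves (b). In case (c), every term in the sum for $j$ also appears in the sum for $j'$, and $M_j\le M_{j'}$. Hence $\theta x_j-\theta x_{j'}\ge(j'-j)\Lambda$. ∎

**The rule.** Call a state $a$ of agent $i$ *interior* if $1<a<N_i$. Put

$$u_i(1,y)=we^{t_i(y)/2},\qquad d_i(N_i,y)=we^{-t_i(y)/2},$$

and $u_i(a,y)=d_i(a,y)=1$ for interior $a$. All these numbers are at most 1. In state $a$, agent $i$ behaves as follows.

- If $a<N_i$, he receives his highest signal, and his adviser says $H$, he moves to $a+1$ with probability $\tau^iu_i(a,y)$.
- If $a>1$, he receives his lowest signal, and his adviser says $L$, he moves to $a-1$ with probability $\tau^id_i(a,y)$.
- Otherwise he stays in $a$.

For agent 1 the conditions on the adviser are dropped. The initial states are arbitrary. Each agent uses only information available to him.

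**The idealized distribution.** Fix $S$ and omit it from the notation. We define recursively a strictly positive distribution $\nu_i(\cdot\mid y)$ over $(m_1,\dots,m_i)$, starting from the trivial distribution $\nu_0$. Given $i$ and $y$, let

$$P_a^\pm=\nu_{i-1}(s_{p(i)}=\pm1\mid a,y),\qquad U_a=u_i(a,y)h_iP_a^+,\qquad D_a=d_i(a,y)\ell_iP_a^-,$$

with $P_a^\pm=1$ when $i=1$. Let $\rho=\rho_i(\cdot\mid y)$ be the distribution on $\{1,\dots,N_i\}$ satisfying

$$\rho(a)U_a=\rho(a+1)D_{a+1}\qquad(1\le a<N_i).\tag{A5}$$

Under $\nu_i(\cdot\mid y)$, first $m_i$ is drawn from $\rho_i(\cdot\mid y)$, and then the lower states are drawn from $\nu_{i-1}(\cdot\mid m_i,y)$. Let

$$O_i(y)=\log\frac{\rho_i(s_i=+1\mid y)}{\rho_i(s_i=-1\mid y)}.$$

**Lemma 4:** *For every $i$ and $y$:*

*i. $|O_i(y)-z_i-x_i(y)|\le8\delta(M_i-1)$.*

*ii. The interior states have total $\rho$-probability at most $\delta\min\{\rho(1),\rho(N_i)\}$.*

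*iii. $\rho(a)U_a\ge e^{-7NA}$ for $1\le a<N_i$.*

**Proof:** We use induction on $i$.

*Step 1: the adviser represents the block.* Let $i\ge2$. For $j<i$, the induction hypothesis gives $|O_j-x_j|\le Z+1$. By Lemma 3 (b),

$$\rho_j(s_j\ne s_{j+1}\mid m_{j+1},\dots,m_n)\le e^{Z+1-s_{j+1}x_j}\le\kappa.\tag{A6}$$

Fix $(a,y)$, put $\theta=s_i(a)$, and work under $\nu_{i-1}(\cdot\mid a,y)$. Let $Q$ be the probability that $s_{i-1}=-\theta$. Then $Q\le\kappa\le\delta/2$, and

$$\frac{Q}{1-Q}=e^{-\theta O_{i-1}(a,y)}\ge e^{-\theta x_{i-1}-Z-1}.\tag{A7}$$

Let $\mathcal E$ be the event that agents $1,\dots,i-1$ do not all agree. By (A6), the event $\mathcal E\cap\{s_{i-1}=-\theta\}$ has probability at most $n\kappa Q$.

On $\mathcal E\cap\{s_{i-1}=\theta\}$, let $j\le i-2$ be the highest of these agents with opinion $-\theta$. Then $s_{j+1}=\dots=s_i=\theta$, so Lemma 3 (c) applies with $j'=i-1$. By (A6) and (A7), each value of $j$ contributes probability at most

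$$(1-Q)\,\kappa\,e^{-\theta x_{i-1}}\le\kappa e^{Z+1}Q.$$

By (A3), therefore, $\Pr(\mathcal E)\le\delta Q\le\delta(1-Q)$. Outside $\mathcal E$ the adviser agrees with agent $i-1$, so

$$\left|\frac{P_a^{-\theta}}{Q}-1\right|\le\delta,\qquad\left|\frac{P_a^{\theta}}{1-Q}-1\right|\le\delta.\tag{A8}$$

Now $|\log(1\pm\delta)|\le\frac32\delta$ and $|\log(1-Q)|\le\delta$. Also $\theta=-1$ at $a=1$ and $\theta=+1$ at $a=N_i$. Hence each of the quantities

$$\log P_1^+,\qquad \log\frac{P_a^+}{P_a^-}\ \ (a\text{ interior}),\qquad -\log P_{N_i}^-\tag{A9}$$

is within $3\delta$ of $O_{i-1}(a,y)$ at the corresponding state $a$.

Finally, (A7), (A8), and Lemma 3 (a) give

$$P_a^\pm\ge\tfrac14e^{-A+\Lambda-Z-1}=\frac{e^{-A}}{4\kappa}\ge e^{-A}.$$

The bound $P_a^\pm\ge e^{-A}$ also holds for $i=1$.

*Step 2: parts (ii) and (iii).* For interior $a$, both $U_a$ and $D_a$ lie in $[e^{-2A},1]$. The numbers $U_1/w$ and $D_{N_i}/w$ lie in $[e^{-3A},e^A]$. By (A5), for interior $a$, both $\rho(a)/\rho(1)$ and $\rho(a)/\rho(N_i)$ are at most $we^{4NA}=e^{-NA}$. Since $Ne^{-NA}\le\delta$ by (A3), part (ii) follows.

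One of the two end states thus has probability at least $1/3$. The flow in (A5) adjacent to that state is at least $we^{-3A}/3$. Consecutive flows differ by a factor $U_a/D_a\in[e^{-2A},e^{2A}]$. Every flow is therefore at least

$$\tfrac13we^{-3A}e^{-2(N-2)A}=\tfrac13e^Ae^{-7NA}\ge e^{-7NA}.$$

*Step 3: part (i).* Multiplying the equations (A5),

$$\log\frac{\rho(N_i)}{\rho(1)}=t_i+(N_i-1)\lambda_i+\log P_1^++\sum_{1<a<N_i}\log\frac{P_a^+}{P_a^-}-\log P_{N_i}^-.\tag{A10}$$

By part (ii), the left side is within $\delta$ of $O_i(y)$. For $i=1$, the right side equals $x_1+z_1$, which proves (i).

For $i\ge2$, replace each of the $N_i$ terms (A9) by $z_{i-1}+x_{i-1}(a,y)$. By (A2) and (A4), the right side becomes $z_i+x_i(y)$. The total error is at most

$$\delta+N_i\big(3\delta+8\delta(M_{i-1}-1)\big)=8\delta M_i-(5N_i-1)\delta\le8\delta(M_i-1).\qquad∎$$

**Lemma 5:** *If $\eta\le\tau^{n+1}$, then $|f(X)-\nu_n(X)|\le\delta$ for every set $X$ of profiles.*

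**Proof:** Let $f(y)$ denote the marginal probability of $y=(m_{i+1},\dots,m_n)$. Let $E_i$ be the maximum of

$$|f(X\times\{y\})-\nu_i(X\mid y)f(y)|$$

over all $y$ and all sets $X$ of states of the first $i$ agents. Thus $E_0=0$.

Fix $i$, $y$, and $a<N_i$. Generate one step of the stationary reset chain by drawing an ordinary transition, and then overriding it with a reset with probability $\eta$. By stationarity, the set

$$Y=\{m_i\le a,\ (m_{i+1},\dots,m_n)=y\}$$

is entered and left with equal probability. The probability that there is a reset, or that some agent above $i$ moves, is at most $\sum_{l=i+1}^{n+1}\tau^l\le2\tau^{i+1}$. Outside that event, $Y$ is left exactly when agent $i$ moves up from $(a,y)$, and entered exactly when he moves down from $(a+1,y)$.

The probabilities of these two moves therefore differ by at most $4\tau^{i+1}$. Dividing by $\tau^i$,

$$\big|u_i(a,y)h_i\,f(s_{p(i)}=+1,a,y)-d_i(a+1,y)\ell_i\,f(s_{p(i)}=-1,a+1,y)\big|\le4\tau,$$

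where the conditions on the adviser are dropped if $i=1$.

Let $\varphi_a=f(m_i=a,y)$. By the definition of $E_{i-1}$, we have $|f(s_{p(i)}=\pm1,a,y)-P_a^\pm\varphi_a|\le E_{i-1}$. Hence

$$|\varphi_aU_a-\varphi_{a+1}D_{a+1}|\le4\tau+2E_{i-1}.$$

Dividing by the flow in (A5) and using Lemma 4 (iii),

$$\left|\frac{\varphi_a}{\rho(a)}-\frac{\varphi_{a+1}}{\rho(a+1)}\right|\le e^{7NA}(4\tau+2E_{i-1}).$$

The $\rho$-weighted average of the ratios $\varphi_a/\rho(a)$ is $f(y)$. It follows that

$$\sum_a|\varphi_a-\rho(a)f(y)|\le Ne^{7NA}(4\tau+2E_{i-1}).$$

Splitting a set $X$ according to the value of $m_i$ now gives

$$E_i\le NE_{i-1}+Ne^{7NA}(4\tau+2E_{i-1})\le e^{8NA}\max\{\tau,E_{i-1}\},$$

since $7N\le e^{NA}$. Thus $E_n\le e^{8nNA}\tau=e^{-nNA}\le\delta$. ∎

**Completing the proof.** Let $\overline m=(N_1,\dots,N_n)$ and $\underline m=(1,\dots,1)$. Under $\nu_n$:

- Some agent is in an interior state with probability at most $n\delta$, by Lemma 4 (ii).
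- The agents disagree with probability at most $n\kappa\le\delta$, by (A6).
- The probability that $s_n=+1$ is within $2\delta M$ of $\Psi(z_n+\beta)$, by Lemma 4 (i) and $\Psi'\le1/4$.

Since $n+2\le2^n\le M$, these errors and that of Lemma 5 total at most $3\delta M\le\varepsilon$. So for $\eta\le\tau^{n+1}$ and both $S$,

$$f^S(\overline m)\ge\Psi(z_n^S+\beta)-\varepsilon,\qquad f^S(\underline m)\ge1-\Psi(z_n^S+\beta)-\varepsilon.\tag{A11}$$

Put $G=z_n^H-z_n^L$. If $G\le\left|\log\frac\pi{1-\pi}\right|$, constant opinions already attain $V(G)$. Otherwise take $\xi$ from Lemma 1 and set $\beta=\xi-(z_n^H+z_n^L)/2$. By (A11), every agent's payoff is at least

$$\pi f^H(\overline m)+(1-\pi)f^L(\underline m)\ge V(z_n^H-z_n^L)-\varepsilon.\tag{A12}$$

With public signals, $z_n^S=(M-1)\log(\mu_K^S/\mu_1^S)$, so $G=(M-1)\gamma$. The number $\xi$ converges as $M\to\infty$, and so is bounded by a constant depending only on $\pi$ and $\mu$. Hence $\Lambda$ is at most such a constant times $M+\log(1/\varepsilon)$. The condition $\eta\le\tau^{n+1}$ reads

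$$\log(1/\eta)\ge9(n+1)n^2N\Lambda.$$

This proves Theorem 1 (ii).

Under optimal rules, the average payoff therefore tends to $V((M-1)\gamma)$. No individual payoff exceeds this value, so each converges to it. The Corollary follows because part (i) also applies after any deviation. ∎

### A.3 Proof of Theorem 2

Put $G=(M-1)\gamma$. As just noted, every agent's payoff tends to $V(G)$. Fix an agent, and let $\alpha^S$ be the probability that he ends with opinion $H$. By compactness and uniqueness in Lemma 1, $\alpha\to\alpha_*$.

*Part (ii).* Rank the profiles as in Lemma 2. Then

$$\log\frac{\alpha^H}{\alpha^L}\le\zeta_{M'},\qquad\log\frac{1-\alpha^H}{1-\alpha^L}\ge\zeta_1.$$

The difference between the left sides tends to $G$, while each gap $\zeta_{j+1}-\zeta_j$ is at most $\gamma$. So eventually $M'=M$, every gap tends to $\gamma$, and both inequalities become equalities in the limit. In particular $e^{\zeta_M}\to c/r$. The posterior odds at $m^j$ are $c^{-2}e^{\zeta_j}$, which gives (ii).

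*Part (i).* The ratio $\alpha^H/\alpha^L$ is the $f^L$-weighted average of $e^{\zeta_j}$ over the profiles in which the agent holds $H$. It has the same limit as $e^{\zeta_M}$, and every other $e^{\zeta_j}$ has a strictly smaller limit. So eventually the agent holds $H$ in $m^M$, and the other profiles in which he holds $H$ have vanishing $f^L$-probability. Their $f^H$-probability also vanishes, because the $\zeta_j$ are bounded.

The same argument applies to $L$ and $m^1$. This proves (i), and shows that $f^S(m^1)$ and $f^S(m^M)$ have positive limits.

*Part (iii).* Since the gaps tend to $\gamma$, both inequalities in (A1) become equalities in the limit. Split the upward flow $F_j^S$ by profile of origin, and into ordinary transitions and resets. Each part has likelihood ratio at most $e^{\zeta_j+\gamma^+}$. For resets, and for origins below $m^j$, the ratio is smaller by a factor bounded away from 1. Those parts are therefore $o(F_j^L)$ under $L$. Since all the ratios are bounded above and away from zero, they are also $o(F_j^H)$ under $H$.

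Thus all but a vanishing fraction of the upward flow consists of ordinary transitions from $m^j$. Symmetrically, all but a vanishing fraction of the downward flow consists of ordinary transitions from $m^{j+1}$.

It follows that $F_{M-1}^S\le(1+o(1))f^S(m^{M-1})$ and $F_1^S\le(1+o(1))f^S(m^2)$. Both tend to zero, since $M\ge4$. These are the flows out of $m^M$ and $m^1$, whose probabilities have positive limits. So the two exit probabilities vanish.

Next fix $S$ and $j<M$. The reset flows across the $j$th cut, in the two directions together, are at least $\eta\min\{f^S(m^1),f^S(m^M)\}$. They are $o(F_j^S)$, so $F_j^S/\eta\to\infty$. Moreover, $m^j$ eventually has a transition to some higher-ranked profile with stationary flow at least $F_j^S/(2M)$.

In a finite irreducible chain, if the step $m\to m'$ has stationary flow $F$, then the expected duration of a round trip between $m$ and $m'$ is at most $1/F$. Indeed, each such step completes the outward leg of a different round trip, so the long-run frequency of round trips is at least $F$.

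Expected round-trip times satisfy the triangle inequality, and the transitions just found lead from every profile to $m^M$. So all expected hitting times in the reset chain are $o(1/\eta)$.

For fixed $J$, let $T_J$ be the time at which $J$ round trips between $m^1$ and $m^M$ are complete. Then $\mathbb E[T_J]=o(1/\eta)$. The actual process is the reset chain stopped at its first reset. For any $v>0$, the probability of a reset by time $T_J$ is at most

$$v+\Pr(T_J>v/\eta)=v+o(1).$$

Since $v$ and $J$ are arbitrary, (iii) follows. ∎

### A.4 Proof of Theorem 4

With private signals, $\lambda_i^H-\lambda_i^L=\gamma_i$. Hence (A2) gives $z_n^H-z_n^L=G$, and attainability follows from (A12).

For the upper bound, we may assume that $g$ has full support, since payoffs are continuous in $g$. The reset chain is then irreducible. We use the Markov chain tree theorem (Freidlin and Wentzell (1984), Chapter 6, Lemma 3.1). It states that the stationary probability $f^S(m)$ is proportional to

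$$T^S(m)=\sum_{\mathcal T}\ \prod_{(m',m'')\in\mathcal T}\omega^S(m',m''),$$

where the sum is over all spanning trees on the profiles directed toward $m$.

Say that an edge has type $i$ if its endpoints differ only in coordinate $i$. Such an edge has $\omega^H/\omega^L\in[e^{-\gamma_i^-},e^{\gamma_i^+}]$. Every other edge can be traversed only by a reset, and has ratio 1.

Edges of types $1,\dots,j$ stay within the $M/M_j$ classes of profiles that share $(m_{j+1},\dots,m_n)$. A tree has no cycles, so it contains at most $M-M/M_j$ such edges. Put $\gamma_{n+1}^+=0$. Since $\gamma_j^+$ is non-increasing, the log-likelihood ratio of any tree is at most

$$\sum_{j=1}^n(\gamma_j^+-\gamma_{j+1}^+)\left(M-\frac M{M_j}\right)=\sum_{j=1}^n\gamma_j^+(N_j-1)\frac M{M_j}=:G^+.$$

Likewise it is at least $-G^-$, where $G^-$ is defined using $\gamma_j^-$. Hence $\log(T^H(m)/T^L(m))\in[-G^-,G^+]$ for every $m$. It follows that $\log(f^H/f^L)$ varies by at most $G^++G^-=G$, and Lemma 1 completes the proof. ∎

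### A.5 Proof of Theorem 5

**Numbering.** Give any agent the number 1. While some agents are unnumbered, strong connectivity provides distinct unnumbered agents $v_1,\dots,v_e$ with these properties:

- $v_1$ observes a numbered agent.
- Each later $v$ observes the one before him.
- Some numbered agent observes $v_e$.

Give them the next numbers, in order. Each one's adviser $p(i)$ is the agent he observes in this description. Call $v_e$ *heeded*, and let $p'(v_e)$ be the previously numbered agent who observes him.

Agent $n$ is heeded. For $j<n$, let $j^+$ be the first heeded agent after $j$. By construction, $p'(j^+)\le j$, and $p(i)=i-1$ unless $i-1$ is heeded.

**The rule.** Put $W_i=N_i$ if $i=1$ or $i$ is heeded, and $W_i=N_i-1$ otherwise. We use the rule of Section A.2 with the following changes.

- In (A2), replace $N_iz_{i-1}^S$ by $W_iz_{i-1}^S$.
- Set $b_l=(4M)^{n-l+1}\Lambda$ for heeded $l$, and $b_l=0$ otherwise.
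- In the definitions of $x_j$ and $t_i$, sum over heeded $l$, replace $p(l)$ by $p'(l)$, and replace each $M_j$ by $W_1\cdots W_j$.
- Set $A=(4M)^{n+1}\Lambda$, and define $w$ and $\tau$ from $A$ as before.

Each agent again uses only opinions that he observes. The bounds (A3), $|z_i^S|\le Z$, and Lemma 3 (a) still hold.

The weights after $b_{j^+}$ sum to at most $b_{j^+}/3$. Hence $s_{j^+}x_j\ge\frac23b_{j^+}$ and $|x_j|\le\frac43Mb_{j^+}$. In place of Lemma 3 (b) and (c), we obtain

$$s_{j^+}x_j\ge\Lambda,\qquad s_{j^+}x_j\ge|x_{j'}|+\Lambda\quad\text{whenever }j^+\le j'<n.\tag{A13}$$

We now check Lemma 4, keeping its original error bound $8\delta(N_1\cdots N_i-1)$.

*Step 1.* By (A13), (A6) holds with $j^+$ in place of $j+1$. Take $\theta=s_{(i-1)^+}$ and define $Q$ as before. If $p(i)=i-1$, then (A8) is immediate.

Otherwise $i-1$ is heeded. Disagreement among agents $1,\dots,i-1$ then requires $s_j\ne s_{j^+}$ for some $j\le i-2$, and every such $j$ has $j^+\le i-1$. By (A13) and (A7), disagreement has probability at most

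$$n\kappa e^{-|x_{i-1}|}\le2n\kappa e^{Z+1}Q\le\delta Q.$$

So (A8) holds in both cases, and with it the bound $P_a^\pm\ge e^{-A}$.

*Step 2* uses only this bound, (A3), and Lemma 3 (a), and is unchanged.

*Step 3.* The case $i=1$ is unchanged. If $i$ is heeded, then $\theta=s_i(a)$ and (A4) holds, so the argument is again unchanged.

If $i\ge2$ is not heeded, no lower-numbered agent's rule refers to $m_i$. Then $P_a^\pm$, $O_{i-1}$, and $x_{i-1}$ do not depend on $a$. The terms involving $P$ in (A10) add up to $(N_i-1)\log(P^+/P^-)$. By (A8), this is within $3\delta(N_i-1)$ of $(N_i-1)O_{i-1}$. Since $t_i+(N_i-1)x_{i-1}=x_i$, part (i) follows with no larger error than before.

Lemma 5 uses only the form of the rule, (A3), and Lemma 4 (iii), so it still applies. The agents are unanimous unless $s_j\ne s_{j^+}$ for some $j<n$, which has $\nu_n$-probability at most $n\kappa$. Hence (A11) and (A12) hold.

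Finally, $z_1^H-z_1^L=(N_1-1)\gamma$, and each subsequent agent multiplies this difference by at least $N_i-1$. So $z_n^H-z_n^L\ge\gamma\prod_i(N_i-1)$. Since $V$ is non-decreasing by Lemma 1, the theorem follows. ∎

## References

[1] Asch, S. (1955) "Opinions and Social Pressure." *Scientific American* 193(5), 31–35.

[2] Calvert, R. (1985) "The Value of Biased Information: A Rational Choice Model of Political Advice." *Journal of Politics* 47, 530–555.

[3] Chatterjee, K. and T.-W. Hu (2023) "Learning with Limited Memory: Bayesianism vs Heuristics." *Journal of Economic Theory* 209.

[4] Drakopoulos, K., A. Ozdaglar, and J. Tsitsiklis (2013) "On Learning with Finite Memory." *IEEE Transactions on Information Theory* 59. arXiv:1209.1122.

[5] Fancher, S. and J. Horowitz (2026) "Topological Building Blocks of Nonequilibrium Response." arXiv:2607.12096.

[6] Freidlin, M. and A. Wentzell (1984) *Random Perturbations of Dynamical Systems.* New York: Springer.

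[7] Harel, M., E. Mossel, P. Strack, and O. Tamuz (2021) "Rational Groupthink." *Quarterly Journal of Economics* 136, 621–668.

[8] Hellman, M. and T. Cover (1970) "Learning with Finite Memory." *Annals of Mathematical Statistics* 41, 765–782.

[9] Janis, I. (1972) *Victims of Groupthink.* Boston: Houghton Mifflin.

[10] Kanoria, Y. and A. Montanari (2011) "Subexponential Convergence for Information Aggregation on Regular Trees." arXiv:1104.2939.

[11] Leung, B. T. K. (2026) "Learning in a Small/Big World." arXiv:2009.11917, revised version.

[12] Owen, J. and J. Horowitz (2023) "Size Limits the Sensitivity of Kinetic Schemes." *Nature Communications* 14. Preprint arXiv:2112.07777.

[13] Prendergast, C. (1993) "A Theory of 'Yes Men'." *American Economic Review* 83, 757–770.

[14] Simon, H. and A. Ando (1961) "Aggregation of Variables in Dynamic Systems." *Econometrica* 29, 111–138.

[15] Wilson, A. (2004) "Bounded Memory and Biases in Information Processing." Working paper, University of Chicago. Revised version in *Econometrica* 82 (2014), 2257–2294. Theorem and lemma numbers refer to the 2004 version.
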